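\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{result}{Result}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\scl}{\operatorname{sc}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\GRB}{\Gamma_{\mathrm{RB}}}
\title{The exact Neyman--Pearson constant for multiple testing with correlated observations and correlated means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed level multiple testing in a normal mixture model where both the errors and the means are correlated and the signal scale $\tau$ is large. Under equicorrelation, Roy \& Bhandari (2020) found the type II error of the best conditional test. We find the smallest type II error among all tests, with its exact constant, for any two correlation matrices whose eigenvalues are bounded away from zero, and we give an explicit test that attains it. The number of hypotheses may grow like $\exp(o(\sqrt\tau))$. When the expected number of signals is bounded it may grow like $\exp(o(\tau^2))$, which is sharp. Under equicorrelation with many positively correlated signals, the constant is strictly smaller than the conditional one. Knowing either $\tau$ or the correlation of the means suffices to attain it. If no parameter is known, the conditional constant is the best possible.
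\end{abstract}

\section{Introduction:}
Multiple testing procedures were first judged by their control of false positives, through the family wise error rate and later the false discovery rate of Benjamini \& Hochberg (1995). One may also ask how few signals a procedure can miss. Bogdan et al.\ (2011) answered this for a sparse normal scale mixture with independent coordinates. Under dependence the optimal rules use the likelihood of the whole data vector; see Sun \& Cai (2009) and Heller \& Rosset (2021). This likelihood is a sum over exponentially many configurations, and Karmakar et al.\ (2022) study approximations to the resulting rule. Sharp Bayes risk asymptotics were obtained for equicorrelated errors by Roy \& Bhandari (2024), and for one-factor errors by Ghosh \& Chakrabarti (2026). In these two papers the means are independent and the level of each test tends to zero.

Less is known when the means are correlated too. Kundu \& Bhandari (2023) consider such a model. They regard the error probabilities of the likelihood ratio rule as out of reach even asymptotically, and turn to threshold rules. The closest work to ours is Roy \& Bhandari (2020), who take both correlation matrices to be equicorrelated and condition on the two common factors. Their Result 4.1 shows that the most powerful test of conditional level $\alpha$ has expected type II error $(\GRB+o(1))/\tau$, with $\GRB$ as in \eqref{rb} below, and compares a fixed cut-off test with this benchmark.

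We improve that result in three ways. First, the benchmark becomes the most powerful level $\alpha$ test based on all the data. Its type II error is found for general correlation matrices, with a remainder bound that allows the number of hypotheses to grow (Result \ref{main}). Second, under equicorrelation we evaluate the optimal constant and determine exactly when it is smaller than $\GRB$ (Result \ref{equi}). The ratio of the two can be arbitrarily small. Third, we determine what can be attained when parameters are unknown (Result \ref{adapt}). Result \ref{sharp} shows that a growth condition on the number of hypotheses is unavoidable.

Several ingredients are classical. That power can be gained by varying the conditional level goes back to Cox (1958), and in multiple testing to Spj{\o}tvoll (1972). Conditional residuals are the test statistics of Cohen et al.\ (2009). Comparison with a better informed oracle is also used by Ghosh \& Chakrabarti (2026). The near uniformity of a wide normal variable modulo a period is the smoothing principle of Micciancio \& Regev (2007). The main new step is to use that principle to estimate the unknown configuration in such a way that the mistakes are almost independent of the underlying normal variables (Section \ref{fold}).

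\section{The model \& the testing problem:}
\subsection{The model:}
Fix $\alpha\in(0,1)$, $\sigma_\epsilon>0$, $\sigma_0\ge0$ and $\delta>0$. Let $\tau\ge\max(3,2\sigma_0)$ and $s=\sqrt{\sigma_0^2+\tau^2}$. We assume the following.
\begin{enumerate}
\item The labels $\eta_1,\dots,\eta_n$ are i.i.d.\ Bernoulli$(p)$, with $n\ge2$ and $0<p\le1/2$. We put $\sigma_j=\sigma_0$ if $\eta_j=0$ and $\sigma_j=s$ if $\eta_j=1$.
\item The vectors $\varepsilon\sim\mathrm{MVN}(0,\Sigma_1)$, $U\sim\mathrm{MVN}(0,\Sigma_2)$ and $\eta$ are independent. Here $\Sigma_1,\Sigma_2$ are correlation matrices whose eigenvalues are at least $\delta$. No upper bound on the eigenvalues is assumed.
\item We observe $X_j=\sigma_\epsilon\varepsilon_j+\sigma_jU_j$ for $j=1,\dots,n$.
\end{enumerate}
Thus $X\mid\eta\sim\mathrm{MVN}(0,\sigma_\epsilon^2\Sigma_1+D\Sigma_2D)$ with $D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. The model of Roy \& Bhandari (2020) is the case $\Sigma_k=(1-\rho_k)I+\rho_k\mathbf{11}'$.

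We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, $\bar\Phi$ for the standard normal upper tail, and $z_\gamma=\bar\Phi^{-1}(\gamma)$. The letter $C$ denotes positive constants depending only on $(\alpha,\sigma_\epsilon,\sigma_0,\delta)$.

\subsection{The testing problem:}
Fix $i$ and consider $H_{0i}:\eta_i=0$ against $H_{1i}:\eta_i=1$. A test is a measurable function $\varphi(X)\in[0,1]$. Put
\[
\size(\varphi)=E(\varphi\mid\eta_i=0),\qquad \beta(\varphi)=E(1-\varphi\mid\eta_i=1),\qquad
\beta^*=\inf\{\beta(\varphi):\size(\varphi)\le\alpha\}.
\]
The N.P.\ lemma attains $\beta^*$ with a ratio of two sums of $2^{n-1}$ normal densities. We want the value of $\beta^*$ and a simple test that attains it asymptotically. The parameters are taken as known, except in Result \ref{adapt}.

\section{Independence through folding:}\label{fold}
Define a $2n$-dimensional normal vector $Y$, independent of $\eta$, by
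\[
Y_j^0=\sigma_\epsilon\varepsilon_j+\sigma_0U_j,\qquad Y_j^1=\sigma_\epsilon\varepsilon_j/s+U_j .
\]
Then $X_j=Y_j^0$ if $\eta_j=0$ and $X_j=sY_j^1$ if $\eta_j=1$. The map $(\varepsilon_j,U_j)\mapsto(Y_j^0,Y_j^1)$ has determinant at least $\sigma_\epsilon/2$ and squared Frobenius norm at most $1+\sigma_0^2+2\sigma_\epsilon^2$. Hence
\begin{equation}\label{floor}
\operatorname{Cov}(Y)\succeq\nu I,\qquad \Var(Y_j^a)\le\frac1\nu,\qquad\text{where }\ \nu=\frac{\min(1,\delta\sigma_\epsilon^2/4)}{1+\sigma_0^2+2\sigma_\epsilon^2}.
\end{equation}
For a vector of labels $e=(e_j)_{j\ne i}$, let $Y^{(e)}=(Y_j^{e_j})_{j\ne i}$. For $a\in\{0,1\}$, let $b_a(e)$ and $v_a(e)$ be the coefficient vector and the residual variance in the regression of $Y_i^a$ on $Y^{(e)}$. By \eqref{floor},
\begin{equation}\label{coef}
\nu\,(1+\|b_a(e)\|^2)\le v_a(e)\le1/\nu .
\end{equation}
At the true labels, write $m_a=b_a(\eta_{-i})'Y^{(\eta_{-i})}$ and $v_a=v_a(\eta_{-i})$. The pair $(X_{-i},\eta_{-i})$ has the same law under both hypotheses, and given this pair
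\begin{equation}\label{cond}
H_{0i}:\ X_i\sim N(m_0,v_0),\qquad H_{1i}:\ X_i/s\sim N(m_1,v_1).
\end{equation}

We need to estimate $m_a$ and $v_a$ without the labels. A fraction of order $1/\tau$ of the signals look like nulls, so exact recovery of the labels is in general impossible. If we threshold $|X_j|$, the mistakes depend on $Y$, and under strong correlation their effects need not average out. We threshold a folded version of $X_j$ instead. Let $[x]_L\in[-L/2,L/2)$ be the residue of $x$ modulo $L$.

\begin{result}\label{poisson}
Let $0<\zeta\le1/2$, $x\in\mathbb R$, $\sigma>0$ and $L=\sigma/\sqrt{\log(1/\zeta)}$. Let $Z\sim N(0,1)$, and let $R^*$ be uniform on $[-L/2,L/2)$ and independent of $Z$. Suppose $F(z,r)\ge0$ is measurable and, for each $r$, is a polynomial in $z$ of degree at most two. Then
\[
EF(Z,[x+\sigma Z]_L)\le(1+\zeta)\,EF(Z,R^*).
\]
\end{result}

Our error bounds are expressed through
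\[
\ell=\log(n\tau),\qquad \ell'=\log\Big(2+\frac{np\tau}{\sqrt\ell}\Big),\qquad
\Delta=\frac{(1+p\ell)\sqrt{\ell\ell'}}{\tau}.
\]
Choose
\[
\zeta=e^{-\ell'},\quad L=s\sqrt{\nu/\ell'},\quad B=\sqrt{12\ell/\nu},\quad \xi=\frac{2B}L,\quad \kappa=1+\frac{(1+\zeta)p\,\xi}{1-p}.
\]
For $j\ne i$ put $R_j=[X_j]_L$ and
\[
(\hat\eta_j,\hat Y_j)=\begin{cases}(0,\ \kappa R_j)&\text{if }|R_j|\le B,\\ (1,\ X_j/s)&\text{if }|R_j|>B.\end{cases}
\]
This rule deliberately labels a few very large observations as nulls. The factor $\kappa$ removes the bias that mislabelled signals cause. Finally set $\hat m_a=b_a(\hat\eta)'\hat Y$ and $\hat v_a=v_a(\hat\eta)$. These are functions of $X_{-i}$.

\begin{result}\label{predict}
There is $\Delta_0>0$, depending only on $(\sigma_\epsilon,\sigma_0,\delta)$, such that for $\Delta\le\Delta_0$ and $a\in\{0,1\}$,
\[
E(\hat m_a-m_a)^2+E(\hat v_a-v_a)^2\le C\Delta .
\]
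\end{result}

\section{Attaining the Neyman Pearson bound:}
Put
\[
A=\sqrt{v_0}\;\phi_{v_1}(m_1)\in(0,1/\nu].
\]
By \eqref{cond}, accepting when $|X_i-m_0|\le t\sqrt{v_0}$ gives conditional size $2\bar\Phi(t)$ and conditional type II error close to $2At/\tau$. This motivates the definition
\begin{equation}\label{Gamma}
\Gamma(A)=\min\big\{2E[A\,t(A)]:\ t(\cdot)\ge0,\ E[2\bar\Phi(t(A))]\le\alpha\big\},
\end{equation}
a number that depends only on $\alpha$ and the law of $A$. We show in Section \ref{pfmain} that the minimiser is
\[
t_\gamma(a)=\sqrt{2\big(\log(\gamma\phi(0)/a)\big)_+},
\]
with $\gamma$ chosen to make the constraint an equality. The test we propose is:
\begin{equation}\label{test}
\text{reject $H_{0i}$ if}\qquad T_i=\frac{(X_i-\hat m_0)^2}{\hat v_0}-\frac{\hat m_1^2}{\hat v_1}+\log\frac{\hat v_0}{\hat v_1}>c,
\end{equation}
where $c$ is an upper $\alpha$ quantile of $T_i$ under $H_{0i}$. Computing $T_i$ requires solving two linear systems of order $n-1$.

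\begin{result}\label{main}
For all $n,p,\tau,\Sigma_1,\Sigma_2$ and $i$ as in Section 2:
\begin{enumerate}
\item Every level $\alpha$ test, even one that is told $\eta_{-i}$, has $\tau\beta\ge\Gamma(A)-C/\tau$.
\item The test \eqref{test} has size exactly $\alpha$. If $\Delta\le1/C$, it has $\tau\beta\le\Gamma(A)+C\sqrt\Delta$. Consequently
\[
\beta^*=\frac{\Gamma(A)+O(\sqrt\Delta)}{\tau}.
\]
\item $1/C\le\Gamma(A)\le2z_{\alpha/2}\,EA$. The second inequality is strict unless $A$ is almost surely constant.
\end{enumerate}
\end{result}

\paragraph{Remarks:}
\begin{enumerate}
\item The type II error of \eqref{test} is $(1+o(1))\beta^*$ whenever $\Delta\to0$, uniformly over the two matrices. Since $\ell'\le2\ell$, we have $\Delta\to0$ in each of these cases:
\begin{enumerate}
\item $\tau/\log^2n\to\infty$;
\item $p\log n$ is bounded and $\tau/\log n\to\infty$;
\item $np$ is bounded and $\tau/\sqrt{\log n}\to\infty$.
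\end{enumerate}
For (c), note that $x=\tau/\sqrt\ell\to\infty$ and $\Delta\le x^{-1}\sqrt{\log(2+npx)}+2p\ell^2/\tau$. Result \ref{sharp} shows that (c) cannot be weakened. We do not claim that (a) and (b) are sharp.
\item One may instead minimise the expected total number of false negatives, allowing at most $\alpha n(1-p)$ expected false positives. Averaging \eqref{lower} and \eqref{upper} over $i$ shows that the minimum is $np(\Gamma(A)+O(\sqrt\Delta))/\tau$, where the index $i$ in $A$ is now uniformly distributed. It is attained to this accuracy by comparing $T_1,\dots,T_n$ with one common cut-off.
\end{enumerate}

\section{The equicorrelated set up:}
In this section $\Sigma_k=(1-\rho_k)I+\rho_k\mathbf{11}'$ with fixed $\rho_1,\rho_2\in[0,1)$, and
\[
n\to\infty,\qquad\tau\to\infty,\qquad p\to0,\qquad np\to\lambda\in[0,\infty].
\]
As in Roy \& Bhandari (2020), let $Q_1\sim N(0,\rho_1)$ and $Q_2\sim N(0,\rho_2)$ be the common factors of $\varepsilon$ and $U$. Given $Q=(Q_1,Q_2)$ and $\eta$, the observations are independent, with $X_j\sim N(M_0,\Phi_0)$ for nulls and $X_j/s\sim N(M_1,\Phi_1)$ for signals. Here
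\begin{align*}
M_0&=\sigma_\epsilon Q_1+\sigma_0Q_2,&\Phi_0&=\sigma_\epsilon^2(1-\rho_1)+\sigma_0^2(1-\rho_2),\\
M_1&=\sigma_\epsilon Q_1/s+Q_2,&\Phi_1&=\sigma_\epsilon^2(1-\rho_1)/s^2+1-\rho_2 .
\end{align*}
Their constant, for tests that know $Q$ and have level $\alpha$ given $Q$, is
\begin{equation}\label{rb}
\GRB=\sqrt{2\Phi_0/\pi}\;z_{\alpha/2}.
\end{equation}

Let $Z,W\sim N(0,1)$ and $N\sim\mathrm{Poisson}(\lambda)$ be independent. With $\omega=\Var(Q_2\mid M_0)$, put
\[
V=1-\rho_2+\frac{\omega(1-\rho_2)}{1-\rho_2+N\omega}\quad(\lambda<\infty),\qquad V=1-\rho_2\quad(\lambda=\infty).
\]
Define $c_\lambda$ and $\Gamma_\lambda$ by
\[
P\Big(Z^2-\frac{1-V}{V}W^2-\log V>c_\lambda\Big)=\alpha,\qquad
\Gamma_\lambda=\sqrt{\frac{2\Phi_0}\pi}\;E\sqrt{\big(c_\lambda+\log V+(1-V)W^2\big)_+}.
\]
In particular, if $c(\rho)$ denotes the upper $\alpha$ quantile of $Z^2-\rho W^2/(1-\rho)$, then
\begin{equation}\label{Ginf}
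\Gamma_\infty=\sqrt{2\Phi_0/\pi}\;E\sqrt{\big(c(\rho_2)+\rho_2W^2\big)_+}.
\end{equation}

\begin{result}\label{equi}
In this set up:
\begin{enumerate}
\item $\Gamma(A)\to\Gamma_\lambda$. If $\tau^2/\log n\to\infty$, then $\tau\beta^*\to\Gamma_\lambda$.
\item $\Gamma_\lambda\le\GRB$, with equality if and only if $\rho_2=0$ or $\lambda=\sigma_0=0$. Moreover $\Gamma_\infty/\GRB\to0$ as $\rho_2\uparrow1$.
\item For the test $|X_i|>K(Q)$ of conditional size $\alpha$ proposed by Roy \& Bhandari (2020), $\tau\beta\to2E[K(Q)\phi_{1-\rho_2}(Q_2)]$. This limit exceeds $\GRB$ unless $M_0=0$ almost surely.
\end{enumerate}
\end{result}

We now drop the assumption that the parameters are known. For a set $J$ of indices, let $\med(J)$ be the median of $(X_j)_{j\in J}$ and let $\scl(J)$ be their interquartile range divided by $2z_{1/4}$. Let $\hat M$ and $\hat\sigma$ be these two statistics for $J=\{j:j\ne i\}$. They are robust estimates of the null of a familiar kind; compare Roquain \& Verzelen (2022). Put
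\begin{gather*}
\hat S=\{j\ne i:|X_j-\hat M|>3\hat\sigma\sqrt{\log n}\},\\
\hat q=\min\Big\{\frac{\med(\hat S)^2}{\scl(\hat S)^2},\,|\hat S|\Big\},\qquad
\hat\rho=\Big(1-\frac{\scl(\hat S)^2}{\tau^2}\Big)_+,
\end{gather*}
with $\hat q=\hat\rho=0$ if $|\hat S|<4$. For a statistic $\hat t\ge0$ consider the test
\begin{equation}\label{test2}
\text{reject $H_{0i}$ if}\qquad|X_i-\hat M|>H=\min\{\hat\sigma\hat t,\ \log n\}.
\end{equation}

\begin{result}\label{adapt}
In the same set up:
\begin{enumerate}
\item Let $\lambda=\infty$ and $\tau^2/\log n\to\infty$. Take either $\hat t^{\,2}=(c(\rho_2)+\hat q)_+$, which uses only $\rho_2$, or $\hat t^{\,2}=(c(\hat\rho)+\hat q)_+$, which uses only $\tau$. Then \eqref{test2} has $\size\to\alpha$ and $\tau\beta\to\Gamma_\infty$.
\item Take $\hat t=z_{\alpha/2}$, which uses no parameter. Then $\size\to\alpha$ and $\tau\beta\to\GRB$.
\item Define a companion model with the same $n,p,\sigma_\epsilon,\rho_1$ and with
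\[
\rho_2'=\frac{\rho_2}{1+\rho_2},\qquad\sigma_0'=\sigma_0\sqrt{1-\rho_2^2},\qquad\tau'=\tau\sqrt{1-\rho_2^2}.
\]
Any sequence of tests with $\limsup\size\le\alpha$ in the companion model has $\liminf\tau\beta\ge\GRB$ in the original model.
\end{enumerate}
\end{result}

\begin{result}\label{sharp}
Let $\sigma_0=\rho_1=0<\rho_2$ and $0<\lambda<\log(1/\alpha)$. If $\tau^2=O(\log n)$, then $\liminf\tau\beta^*>\Gamma_\lambda$. Hence, for these parameters, $\tau\beta^*-\Gamma(A)\to0$ if and only if $\tau^2/\log n\to\infty$.
\end{result}

\paragraph{Remarks:}
\begin{enumerate}
\item The gain over $\GRB$ arises because the other coordinates carry information on $Q_2$. When $|Q_2|$ is large, signals seldom fall near zero, so a wide acceptance interval costs little. The level saved is spent when $|Q_2|$ is small.
\item At $\rho_2=\cos^2(\pi\alpha/2)$ we have $c(\rho_2)=0$, because $W/Z$ is Cauchy. There $\Gamma_\infty/\GRB=\sqrt{2\rho_2/\pi}/z_{\alpha/2}$. For $\alpha=0.05$ this is about $0.41$, at $\rho_2\approx0.994$.
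\item By part 3 of Result \ref{equi}, the fourth assertion of Result 4.1 in Roy \& Bhandari (2020) does not in general hold at a fixed level. Their proof of it also lets $\alpha\downarrow0$. Centring the observations, as they do in their simulations, removes this loss (Result \ref{adapt}, part 2).
\item The companion model has the same $\Phi_0$. So a rule that uses at most $(p,\sigma_\epsilon,\rho_1,\Phi_0)$, and has asymptotic level $\alpha$ whatever the remaining parameters are, cannot improve on $\GRB$ at any parameter value.
\end{enumerate}

\section{Proofs:}
\subsection{Proof of Result \ref{poisson}}
\begin{proof}
Put $d=L/\sigma$. Let $f(z)=f_0+f_1z+f_2z^2$ be nonnegative. Then $f_0,f_2\ge0$ and $|f_1|\le f_0+f_2=Ef(Z)$. So for $|u|\ge5$,
\[
|E f(Z)e^{-\mathrm iuZ}|=|f_0-\mathrm if_1u+f_2(1-u^2)|e^{-u^2/2}\le(1+|u|+u^2)e^{-u^2/2}Ef(Z)\le e^{-u^2/4}Ef(Z).
\]
Since $2\pi/d\ge2\pi\sqrt{\log2}>5$, Poisson summation gives, for every real $y$,
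\[
d\sum_{k\in\mathbb Z}(f\phi)(y+kd)\le\Big(1+2\sum_{k\ge1}\zeta^{\pi^2k^2}\Big)Ef(Z)\le(1+\zeta)Ef(Z).
\]
With $y_r=(r-x)/\sigma$, a change of variables shows that
\[
EF(Z,[x+\sigma Z]_L)=\frac1L\int_{-L/2}^{L/2}d\sum_{k\in\mathbb Z}F(y_r+kd,r)\,\phi(y_r+kd)\;\mathrm dr .
\]
Apply the preceding bound to $f=F(\cdot,r)$ for each $r$.
\end{proof}

\subsection{Proof of Result \ref{predict}}
\begin{proof}
Fix $a$, drop it from $b_a,v_a,m_a$, and write $\eta$ for $\eta_{-i}$. Let $\theta=1-1/\kappa$, so that $\theta\le\kappa-1\le3p\xi$. From the definitions,
\begin{equation}\label{small}
\xi+\theta+\theta B^2+np\zeta+1/\tau\le C\Delta .
\end{equation}
Choose $\Delta_0$ so small that $\xi,\theta\le1/2$. In particular $B<L/2$ and $\kappa\le2$.

\emph{Step 1: removing large nulls.} Given $\eta$, $Y$ and numbers $r_j\in[-L/2,L/2)$, define
\[
e_j=\eta_j\mathbf 1\{|r_j|>B\},\qquad
w_j=\begin{cases}\kappa Y_j^0&\text{if }\eta_j=0,\\ \kappa r_j&\text{if }\eta_j=1,\ e_j=0,\\ Y_j^1&\text{if }e_j=1,\end{cases}
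\]
and
\[
F_1(\eta,Y,r)=(Y_i^a-b(e)'w)^2,\qquad F_2(\eta,Y,r)=|v(e)-v(\eta)|.
\]
These depend on $r_j$ only when $\eta_j=1$. On $\mathcal G=\{\max_j|Y_j^0|\le B\}$, the choice $r=R$ gives $e=\hat\eta$ and $w=\hat Y$. By \eqref{floor}, $P(\mathcal G^c)\le2n(n\tau)^{-6}$. Also $|\hat Y_j|\le2B+|Y_j^0|+|Y_j^1|$, so \eqref{coef} gives $E(Y_i^a-\hat m)^4\le Cn^2\ell^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{step1}
E(Y_i^a-\hat m)^2\le EF_1(\eta,Y,R)+\frac C\tau,\qquad E|\hat v-v(\eta)|\le EF_2(\eta,Y,R)+\frac C\tau .
\end{equation}

\emph{Step 2: replacing residues by uniform variables.} By \eqref{floor} we may write $Y=G+\sqrt\nu Z$, where $Z$ is standard normal in $\mathbb R^{2n}$ and $G,Z,\eta$ are independent. If $\eta_j=1$, then $R_j=[sG_j^1+s\sqrt\nu Z_j^1]_L$, and no other residue involves $Z_j^1$. For fixed $r$, each $F\in\{F_1,F_2\}$ is a nonnegative polynomial of degree at most two in $Z_j^1$. Apply Result \ref{poisson} to one signal at a time, conditioning on all the other independent variables. This yields
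\[
E[F(\eta,Y,R)\mid\eta]\le(1+\zeta)^{\sum_j\eta_j}\,E[F(\eta,Y,R^*)\mid\eta],
\]
where the $R_j^*$ are i.i.d.\ uniform and independent of $(\eta,Y)$. Averaging over $\eta$,
\begin{equation}\label{step2}
EF(\eta,Y,R)\le(1+p\zeta)^{n-1}E^*F\le(1+C\Delta)E^*F .
\end{equation}
Here $E^*$ means that $r=R^*$ and that the labels are i.i.d.\ Bernoulli$(p^*)$, with $p^*=p(1+\zeta)/(1+p\zeta)$.

Under $E^*$ the triples $(\eta_j,e_j,R_j^*)$ are i.i.d.\ and independent of $Y$. Moreover
\[
P^*(e_j=0\mid\eta_j=1)=\xi,\qquad P^*(\eta_j=1\mid e_j=0)=\frac{p^*\xi}{1-p^*+p^*\xi}=\theta .
\]

\emph{Step 3: the variances.} Fix any label vector $\tilde e$. Let $\mathcal K$ be a random set, independent of $Y$, that omits the indices $j$ independently with probabilities $x_j\le x\le1/2$. Let $v(\tilde e;\mathcal K)\ge v(\tilde e)$ be the residual variance when only the regressors in $\mathcal K$ are used. Given $Y$, the inverse probability weighted predictor $\sum_{j\in\mathcal K}b_j(\tilde e)Y_j^{\tilde e_j}/(1-x_j)$ has mean $b(\tilde e)'Y^{(\tilde e)}$ and variance at most $2x\sum_jb_j(\tilde e)^2(Y_j^{\tilde e_j})^2$. By \eqref{floor} and \eqref{coef},
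\[
E[v(\tilde e;\mathcal K)-v(\tilde e)]\le Cx .
\]
Take $\mathcal K=\{j:e_j=\eta_j\}$, for which $v(e;\mathcal K)=v(\eta;\mathcal K)$. Use the last bound once given $\eta$, with $x=\xi$, and once given $e$, with $x=\theta$. Then
\begin{equation}\label{step3}
E^*F_2\le C(\xi+\theta)\le C\Delta .
\end{equation}
As $|\hat v-v(\eta)|\le1/\nu$, the claim for $\hat v$ follows from \eqref{step1}--\eqref{step3}.

\emph{Step 4: the means.} Under $E^*$, condition on $(Y,e)$. The $w_j$ are then independent. If $e_j=1$, then $w_j=Y_j^1$. If $e_j=0$, then $w_j/\kappa$ equals $Y_j^0$ with probability $1-\theta=1/\kappa$ and is otherwise uniform on $[-B,B]$. In both cases $w_j$ has mean $Y_j^{e_j}$ and variance at most $4\theta((Y_j^0)^2+B^2)$. Since $e$ is independent of $Y$, \eqref{coef} gives
\[
E^*F_1\le E^*v(e)+C\theta(1+B^2).
\]
By \eqref{step3}, $E^*v(e)\le E^*v(\eta)+C\Delta$. The two laws of $\eta$ differ in total variation by at most $n(p^*-p)\le np\zeta$, so $E^*v(\eta)\le Ev(\eta)+C\Delta$. With \eqref{small}--\eqref{step2} we obtain $E(Y_i^a-\hat m)^2\le Ev(\eta)+C\Delta$. Finally $m=E(Y_i^a\mid X_{-i},\eta)$, so
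\[
E(\hat m-m)^2=E(Y_i^a-\hat m)^2-Ev(\eta)\le C\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Result \ref{main}}\label{pfmain}
\begin{proof}
\emph{The allocation problem.} For $a,\gamma>0$ and $t\ge0$ let $\psi_\gamma(a,t)=2at+2\gamma\bar\Phi(t)$. This is strictly convex in $t$, with minimiser $t_\gamma(a)$ and minimum
\[
J(\gamma,a)=\int\min\{\gamma\phi(z),a\}\,\mathrm dz\le\sqrt{\gamma a}\int\sqrt\phi\le3\sqrt{\gamma a}.
\]
Let $A$ be any bounded positive variable. The continuous function $\gamma\mapsto E[2\bar\Phi(t_\gamma(A))]$ decreases from $1$ to $0$, so it equals $\alpha$ at some $\gamma_*$. Any feasible $t$ in \eqref{Gamma} satisfies $2E[At(A)]\ge EJ(\gamma,A)-\gamma\alpha$ for every $\gamma$. At $\gamma=\gamma_*$, equality holds exactly when $t(A)=t_{\gamma_*}(A)$ almost surely. Thus
\begin{equation}\label{dual}
\Gamma(A)=2E[A\,t_{\gamma_*}(A)]=\max_{\gamma>0}\{EJ(\gamma,A)-\gamma\alpha\},\qquad \gamma_*\le9\|A\|_\infty/\alpha^2 .
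\end{equation}
The bound on $\gamma_*$ follows from $\Gamma(A)\ge0$. Since $J$ is continuous, and $1$-Lipschitz in $\gamma$, \eqref{dual} also shows that $\Gamma$ is continuous under convergence in law of uniformly bounded positive variables to a positive limit.

\emph{Part 3.} The constant $t=z_{\alpha/2}$ is feasible. It equals $t_{\gamma_*}(A)$ almost surely if and only if $A$ is constant. Next, $Em_1^2\le1/\nu$, so there is $a_0\ge1/C$ with $P(A<a_0)\le(1-\alpha)/2$. As $J(a_0,a)=a_0$ for $a\ge a_0$, taking $\gamma=a_0$ in \eqref{dual} gives $\Gamma(A)\ge a_0(1-\alpha)/2$.

\emph{Part 1.} Put $f(x)=\phi_{v_0}(x-m_0)$, $g(y)=\phi_{v_1}(y-m_1)$ and $h=g(0)$. Then $\int\min\{\gamma f,h\}=J(\gamma,A)$. By \eqref{cond}, any test based on $(X,\eta_{-i})$ satisfies
\[
s\beta+\gamma\size\ge E\int\min\{\gamma f(x),g(x/s)\}\,\mathrm dx .
\]
Since $\min(1,u)\ge1-|\log u|$, the integrand is at least
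\[
\min\{\gamma f(x),h\}-\gamma f(x)\Big|\log\frac{g(x/s)}h\Big|
\ge\min\{\gamma f(x),h\}-\frac{\gamma f(x)}{v_1}\Big(\frac{|xm_1|}s+\frac{x^2}{2s^2}\Big).
\]
The second moments of $m_0$ and $m_1$ are at most $1/\nu$. Hence, for every $\gamma>0$,
\begin{equation}\label{lower}
s\beta+\gamma\size\ge EJ(\gamma,A)-C\gamma/s .
\end{equation}
Take $\gamma=\gamma_*\le C$, and use $\tau/s\ge1-\sigma_0/\tau$ and $\Gamma(A)\le C$.

\emph{Part 2.} Define $\hat f,\hat h$ like $f,h$, using the estimates. With $c=2\log\gamma$, the test \eqref{test} accepts when $X_i$ lies in $\hat I=\{\gamma\hat f\ge\hat h\}$, which is empty or an interval centred at $\hat m_0$. Let $I=\{\gamma f\ge h\}$. The lengths satisfy
\[
|I|^2\le C(1+\gamma+m_1^2),\qquad|\hat I|^2\le C(1+\gamma+\hat m_1^2).
\]
Among Borel sets $O$, the set $I$ minimises $\Lambda(O)=h|O|+\gamma\int_{O^c}f$, with value $J(\gamma,A)$. Likewise $\hat I$ minimises the same functional built from $\hat f,\hat h$. Therefore
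\[
\Lambda(\hat I)\le J(\gamma,A)+|h-\hat h|\,(|I|+|\hat I|)+2\gamma\|f-\hat f\|_1 .
\]
All the variances lie in $[\nu,1/\nu]$. So $g$ is $C$-Lipschitz, and
\[
|h-\hat h|+\|f-\hat f\|_1\le C\sum_{a=0,1}\big(|\hat m_a-m_a|+|\hat v_a-v_a|\big).
\]
The Lipschitz property gives $\int_{\hat I}g(x/s)\,\mathrm dx\le h|\hat I|+C|\hat I|(|\hat m_0|+|\hat I|)/s$. Now take expectations, and use the Cauchy--Schwarz inequality and Result \ref{predict}, which also gives $E\hat m_a^2\le C$. For every $\gamma>0$ we get
\begin{equation}\label{upper}
s\beta+\gamma\size=E\Big[\int_{\hat I}g(x/s)\,\mathrm dx+\gamma\int_{\hat I^c}f\Big]\le EJ(\gamma,A)+C(1+\gamma)\sqrt\Delta .
\end{equation}
Given $X_{-i}$, the statistic $T_i$ is a nonconstant quadratic in $X_i$. Its null law is therefore continuous, and the stated cut-off gives size exactly $\alpha$. If the factor $C\sqrt\Delta$ in \eqref{upper} is at most $\alpha/2$, the corresponding $\gamma$ satisfies $\gamma\alpha/2\le3\sqrt{\gamma/\nu}+1$, so it is bounded by a constant. Then \eqref{upper} and \eqref{dual} give $\tau\beta\le s\beta\le\Gamma(A)+C\sqrt\Delta$.
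\end{proof}

\subsection{Proof of Result \ref{equi}}
\begin{proof}
\emph{Part 1.} Condition on $\eta_{-i}$ and let $k$ be its number of ones. Then $v_a=\Phi_a+\Var(M_a\mid X_{-i},\eta_{-i})$. The average of the null $X_j$ and the average of the signal $X_j/s$ are sufficient for $Q$. They equal $M_0$ and $M_1$ plus independent errors of variances $\Phi_0/(n-1-k)$ and $\Phi_1/k$. In particular
\[
0\le v_0-\Phi_0\le\Phi_0/(n-1-k),\qquad0\le v_1-\Phi_1\le\Phi_1/k .
\]
So $v_0\to\Phi_0$ in probability, and $v_1\to1-\rho_2$ in probability if $\lambda=\infty$.

For fixed $k$, the two averages and $M_1$ are jointly normal. Their covariances converge to those of $M_0$, of $Q_2$ plus an error of variance $(1-\rho_2)/k$, and of $Q_2$. We omit the first average if $M_0=0$ almost surely, since it is then independent of the rest, and the second if $k=0$. The remaining conditioning variables have a nonsingular limiting covariance. Hence
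\[
\Var(M_1\mid X_{-i},\eta_{-i})\to\frac{\omega(1-\rho_2)}{1-\rho_2+k\omega}.
\]
If $\lambda<\infty$, then $k$ converges in law to $N$. So in all cases $v_1$ converges in law to $V$. Given $\eta_{-i}$ we have $m_1\sim N(0,1+\sigma_\epsilon^2/s^2-v_1)$. Thus $A$ converges in law to
\[
A_\lambda=\sqrt{\Phi_0/V}\;\phi\big(W\sqrt{(1-V)/V}\big),
\]
and $\Gamma(A)\to\Gamma(A_\lambda)$. For this variable the size condition gives
\[
t_{\gamma_*}(A_\lambda)^2=\big(c_\lambda+\log V+(1-V)W^2/V\big)_+.
\]
The identity $V^{-1/2}\phi(w\sqrt{(1-V)/V})\phi(w)=\phi_V(w)/\sqrt{2\pi}$ and \eqref{dual} now yield $\Gamma(A_\lambda)=\Gamma_\lambda$. The same identity gives $EA_\lambda=\sqrt{\Phi_0/(2\pi)}$.

By Result \ref{main}, $\liminf\tau\beta^*\ge\Gamma_\lambda$. Suppose $\tau^2/\log n\to\infty$. If $\lambda<\infty$, then $\Delta\to0$ and Result \ref{main} gives the matching upper bound. If $\lambda=\infty$, apply part 1 of Result \ref{adapt}, which is proved independently below, at a level $\alpha'<\alpha$. That test eventually has size at most $\alpha$. Now let $\alpha'\uparrow\alpha$. By \eqref{dual}, $\Gamma_\infty$ is convex in the level, and hence continuous.

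\emph{Part 2.} We have $2z_{\alpha/2}EA_\lambda=\GRB$. By the argument for part 3 of Result \ref{main}, $\Gamma_\lambda\le\GRB$, with equality exactly when $A_\lambda$ is constant, that is, when $V=1$ almost surely. This holds if $\rho_2=0$. For $\rho_2>0$ it holds exactly when $\lambda=0$ and $\omega=\rho_2$, and the latter means $\operatorname{Cov}(Q_2,M_0)=\sigma_0\rho_2=0$. Finally $c(\rho)\to-\infty$ as $\rho\uparrow1$, so the expectation in \eqref{Ginf} tends to $0$ by dominated convergence.

\emph{Part 3.} The cut-off solves $P(|M_0+\sqrt{\Phi_0}Z|>K\mid Q)=\alpha$. Hence
\[
\sqrt{\Phi_0}\,z_{\alpha/2}\le K\le|M_0|+\sqrt{\Phi_0}\,z_{\alpha/2},
\]
and the first inequality is strict when $M_0\ne0$. By dominated convergence,
\[
s\beta=E\int_{-K}^K\phi_{\Phi_1}(x/s-M_1)\,\mathrm dx\to2E[K\phi_{1-\rho_2}(Q_2)].
\]
The claim follows since $E\phi_{1-\rho_2}(Q_2)=1/\sqrt{2\pi}$.
\end{proof}

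\subsection{Proof of Result \ref{adapt}}
\begin{proof}
We use two facts. First, the empirical distribution function (e.d.f.) $F_k$ of $k$ i.i.d.\ draws from $F$ satisfies $P(\sup|F_k-F|>x)\le2e^{-2kx^2}$ (Massart, 1990). Second, for each $u>0$ there is $x_u\in(0,1/8)$ with this property: if the e.d.f.\ of a list is uniformly within $x_u$ of the $N(a,\sigma^2)$ distribution function, then $|\med-a|\le u\sigma$ and $|\scl-\sigma|\le u\sigma$. Such a list has at least four entries.

\emph{Parts 1 and 2.} Given $Q$, the $X_j$ with $j\ne i$ are i.i.d., with distribution function within $p$ of that of $N(M_0,\Phi_0)$. So $\hat M-M_0\to0$ and $\hat\sigma^2\to\Phi_0$ in probability. Let $\mathcal E$ be the event that $|\hat M-M_0|$ and $|\hat\sigma-\sqrt{\Phi_0}|$ are at most $\sqrt{\Phi_0}/10$, and that $|X_j-M_0|\le2\sqrt{\Phi_0\log n}$ for all nulls $j\ne i$. The two facts and a union bound give $P(\mathcal E^c)=O(1/n)$. Since $H\le\log n$, we have $E[H^2;\mathcal E^c]\to0$. In part 2 it follows that $EH^2$ is bounded, and $H$ converges in probability to $H_\infty=\sqrt{\Phi_0}\,z_{\alpha/2}$.

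For part 1, let $S=\{j\ne i:\eta_j=1\}$, $k=|S|$ and
\[
S'=\{j\in S:|X_j-M_0|\le4\sqrt{\Phi_0\log n}\}.
\]
On $\mathcal E$ we have $S\setminus S'\subseteq\hat S\subseteq S$. Given $(Q,S)$, the members of $S$ fall in $S'$ independently, with probability $O(\sqrt{\log n}/s)=o(1)$ uniformly in $Q$. Deleting a fraction $x$ of a list changes its e.d.f.\ by at most $x$. Let
\[
\mathcal D_u=\big\{|\hat S|\ge4,\ |\med(\hat S)/s-M_1|\le u\sqrt{\Phi_1},\ |\scl(\hat S)/s-\sqrt{\Phi_1}|\le u\sqrt{\Phi_1}\big\}.
\]
Apply Hoeffding's inequality to $|S'|/k$ and the two facts to $(X_j/s)_{j\in S}$. For each $u>0$ there is $d_u>0$ such that, for all large $n$,
\begin{equation}\label{exp}
P(\mathcal E\cap\mathcal D_u^c\mid Q,S)\le4e^{-d_uk}.
\end{equation}
Since $k\to\infty$ in probability, $\hat q\to Q_2^2/(1-\rho_2)$ and $\hat\rho\to\rho_2$ in probability. The function $c(\cdot)$ is continuous on $[0,1)$ and at most $z_{\alpha/2}^2$. So for both choices of $\hat t$, the half width $H$ converges in probability to
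\[
H_\infty=\sqrt{\Phi_0\big(c(\rho_2)+Q_2^2/(1-\rho_2)\big)_+}.
\]
On $\mathcal E$ we have $H^2\le C(1+\hat q)$ and $\hat q\le k$. On $\mathcal D_{1/2}$ we have $\hat q\le C(1+M_1^2)$. As $ke^{-d_{1/2}k}$ is bounded, \eqref{exp} shows that $EH^2$ is bounded here too.

In both parts $X_i$ is independent of $(\hat M,H)$ given $Q$. Hence
\[
\size\to E[2\bar\Phi(H_\infty/\sqrt{\Phi_0})]=\alpha
\]
and
\[
s\beta=E\int_{\hat M-H}^{\hat M+H}\phi_{\Phi_1}(x/s-M_1)\,\mathrm dx\to2E[H_\infty\phi_{1-\rho_2}(Q_2)].
\]
The last limit holds because the integral converges in probability and is at most $CH$, so it is uniformly integrable. The weight
\begin{equation}\label{tilt}
w(Q_2)=\sqrt{2\pi}\,\phi_{1-\rho_2}(Q_2)
\end{equation}
has mean one and changes the law $N(0,\rho_2)$ of $Q_2$ into $N(0,\rho_2(1-\rho_2))$. So the limit equals \eqref{Ginf} in part 1 and \eqref{rb} in part 2.

\emph{Part 3.} In the companion model the $j$th mean is $\sigma_j\sqrt{1-\rho_2^2}\,U_j'$, where $U'$ has equal correlation $\rho_2'$. The variable $\sqrt{1-\rho_2^2}\,U_j'$ has an individual component of variance $1-\rho_2$ and a common component of variance $\rho_2(1-\rho_2)$. So the companion law of $(X,\eta)$ is the original law reweighted by \eqref{tilt}. Write $\size'$ for the size of a test in the companion model. For any test and any $\gamma>0$,
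\[
s\beta+\gamma\size'\ge E\int\min\big\{\phi_{\Phi_1}(x/s-M_1),\ \gamma\,w(Q_2)\phi_{\Phi_0}(x-M_0)\big\}\,\mathrm dx .
\]
The first entry of the minimum tends to $w(Q_2)/\sqrt{2\pi}$ and the second is integrable. So the right side tends to $J(\gamma,a)$ with $a=\sqrt{\Phi_0/(2\pi)}$. For $\gamma=a/\phi(z_{\alpha/2})$ this equals $2az_{\alpha/2}+\gamma\alpha=\GRB+\gamma\alpha$.
\end{proof}

\subsection{Proof of Result \ref{sharp}}
\begin{proof}
Here $m_0=0$ and $v_0=\sigma_\epsilon^2$, so the null density $f$ of Section \ref{pfmain} is not random. Given $X_{-i}$ alone, $X_i/s$ has under $H_{1i}$ the $C$-Lipschitz density $\bar g=E(g\mid X_{-i})$. Put $\bar A=\sigma_\epsilon\bar g(0)=E(A\mid X_{-i})$. Let $\gamma$ be the number $\gamma_*$ that belongs to $A_\lambda$, and let $t=t_\gamma(\bar A)$, a function of $X_{-i}$. Then
\[
s\beta^*+\gamma\alpha\ge E\int_{|x|\le s^{1/3}}\min\{\gamma f(x),\bar g(x/s)\}\,\mathrm dx\ge EJ(\gamma,\bar A)-o(1)=E\psi_\gamma(A,t)-o(1).
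\]
Also $\psi_\gamma(A,t)\ge J(\gamma,A)$ and $EJ(\gamma,A)\to\Gamma_\lambda+\gamma\alpha$.

Suppose the first claim fails. Then $E[\psi_\gamma(A,t)-J(\gamma,A)]\to0$ along a subsequence. The variables $A$ are tight in $(0,\infty)$, and $\psi_\gamma$ is continuous and strictly convex in $t$. So along this subsequence
\begin{equation}\label{sep}
t-t_\gamma(A)\to0\quad\text{in probability.}
\end{equation}

Let $\mathcal E_0$ be the event that there is no signal among $j\ne i$. Let $\mathcal E_1$ be the event that there is exactly one, and that it has $|X_j|\le us$, where $u>0$ is small and fixed. Both events have probability bounded away from zero.

On $\mathcal E_0$ we have $A\to a_0=\sigma_\epsilon\phi(0)$. Since $P(A_\lambda=a_0)\ge e^{-\lambda}>\alpha$, the size condition forces $t_\gamma(a_0)>0$. On $\mathcal E_1$ we have $|m_1|\le u$ and $v_1\to1-\rho_2^2<1$. So for small $u$ there is $a_1>a_0$ such that eventually $A\ge a_1$ on $\mathcal E_1$. Then $t_\gamma(A)\le t_\gamma(a_1)<t_\gamma(a_0)$ there. By \eqref{sep}, the laws $P_0$ and $P_1$ of $X_{-i}$ given $\mathcal E_0$ and given $\mathcal E_1$ have total variation distance tending to one.

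On the other hand, let $f_1$ be the density of the single signal given $\mathcal E_1$. It is supported on $[-us,us]$ and is at most $1$ for large $s$. The likelihood ratio is
\[
\frac{\mathrm dP_1}{\mathrm dP_0}=\frac1{n-1}\sum_{j\ne i}\frac{f_1(X_j)}{f(X_j)},
\]
and its variance under $P_0$ is at most
\[
\frac1{n-1}\int\frac{f_1^2}f\le\frac Cn\exp\Big(\frac{u^2s^2}{2\sigma_\epsilon^2}\Big).
\]
As $s^2=O(\log n)$, this tends to zero for small $u$. So the total variation distance tends to zero, a contradiction. The last assertion follows by applying this to subsequences and using part 1 of Result \ref{equi}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BH} Benjamini, Y. \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\bibitem{BCFG} Bogdan, M., Chakrabarti, A., Frommlet, F. \& Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Ann. Statist.} 39, 1551--1579.
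\bibitem{CSX} Cohen, A., Sackrowitz, H. B. \& Xu, M. (2009). A new multiple testing method in the dependent case. \emph{Ann. Statist.} 37, 1518--1544.
\bibitem{Cox} Cox, D. R. (1958). Some problems connected with statistical inference. \emph{Ann. Math. Statist.} 29, 357--372.
\bibitem{GC} Ghosh, P. \& Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.
\bibitem{HR} Heller, R. \& Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B} 83, 133--155.
\bibitem{KH} Karmakar, R., Heller, R. \& Rosset, S. (2022). Inference with approximate local false discovery rates. arXiv:2212.08856.
\bibitem{KB} Kundu, A. \& Bhandari, S. K. (2023). Some permutation symmetric multiple hypotheses testing rules under dependent setup. \emph{South African Statist. J.} 57, 1--12.
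\bibitem{Mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem{MR} Micciancio, D. \& Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 267--302.
\bibitem{RV} Roquain, E. \& Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50, 1095--1123.
\bibitem{RB20} Roy, R. \& Bhandari, S. K. (2020). Asymptotically optimal test for dependent multiple testing set up. arXiv:2001.02229.
\bibitem{RB24} Roy, R. \& Bhandari, S. K. (2024). Asymptotic Bayes' optimality under sparsity for exchangeable dependent multivariate normal test statistics. \emph{Statist. Probab. Lett.}, doi:10.1016/j.spl.2023.110030.
\bibitem{Sp} Spj{\o}tvoll, E. (1972). On the optimality of some multiple comparison procedures. \emph{Ann. Math. Statist.} 43, 398--411.
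\bibitem{SC} Sun, W. \& Cai, T. T. (2009). Large-scale multiple testing under dependence. \emph{J. R. Stat. Soc. B} 71, 393--424.
\end{thebibliography}

\end{document}
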